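# Sharp Consistency Conditions and Efficiency for Neural Network Estimators of Finite Population Totals in High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimator of a finite population total that predicts the unsampled values by a least squares neural network. The network has $d$ inputs, $H$ hidden units and output weights of total size at most $\Delta$. Were, Orwa and Otieno proved consistency for fixed $d$, under a superpopulation model and conditions that include $H\Delta^4\log n=o(n)$. We remove the model and prove consistency for every width and dimension whenever $\Delta\to\infty$ and $\Delta\sqrt d=o(n^{(d+1)/(2d)})$. For wide networks and fixed $d\ge2$, this rate is also necessary if all least squares solutions are to be consistent. For narrower networks we determine the boundary up to a factor $\log^2n$. We then show that, with a free intercept and nondegenerate errors, the estimator is asymptotically normal and efficient while $d$ grows as a power of $n$. No sample splitting, sparsity or condition on the auxiliary vectors is needed. The lower bound on the error variances cannot be dropped.

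## Keywords

Neural Networks, Survey Sampling, Design Consistency, Discrepancy, Godambe–Joshi Bound

## 1. Introduction

A survey records the variable of interest only on a sample, whereas auxiliary variables are often known for every unit. Let $U=\{1,\dots,N\}$ be a population with survey values $y_i$ and known auxiliary vectors $x_i\in\mathbb R^d$. The target is the total

$$T=\sum_{i\in U}y_i. \tag{1}$$

A model-based estimator fits a regression to a sample of size $n$ and uses it to predict the remaining values. Kernel and local polynomial fits deteriorate as $d$ grows, so Were, Orwa and Otieno [1] used a network from the sieve of White [2]. Their main result, Theorem 3.3, states that $(\hat T_{NN}-T)/N\to0$ in probability if $H,\Delta\to\infty$ and

$$\Delta=o(n^{1/4}),\qquad H\Delta^4\log n=o(n),\qquad H\log n=o(\Delta^\alpha). \tag{2}$$

It assumes fixed $d$, independent and identically distributed units, a bounded regression function, and error tails of order $\exp(-ct^\alpha)$.

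Consistency of the fitted network itself is well studied. Lugosi and Zeger [3] need only a second moment, under essentially the middle condition in (2). Regression rates for wide networks with controlled weights are given in [4] [5]. In surveys, Montanari and Ranalli [6] treat model calibration with networks of fixed size. These results do not locate the point at which the estimated total stops being consistent.

Efficiency is harder to establish, because the same sample is used to fit the network and to estimate the total. Chen, Liu, Ma and Zhang [7] prove it for a network imputation estimator under an unknown selection mechanism. They need a regression error of order $o(n^{-1/4})$, which restricts $d$ to at most logarithmic growth. Other results without sample splitting use linear sieves [8], linear fits with Gaussian covariates [9], or an assumption that the learner is stable [10]. Cross-fitting avoids the difficulty under weak conditions [11], but it gives a different estimator.

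This paper keeps the estimator based on a single fit. Theorem 3.3 proves design consistency under conditions much weaker than (2), and Theorem 3.5 shows that these conditions are essentially the weakest possible. The exponent $(d+1)/(2d)$ that appears is familiar from half-space discrepancy [12] [13] and the metric entropy of networks [14]. Theorem 3.6 proves efficiency when $d$ grows polynomially, in a range where stochastic equicontinuity fails. To our knowledge, these three results are new.

## 2. Estimation of Finite Population Totals Using Neural Networks

Let $s$ be the sample and $r=U\setminus s$. Functions on $\mathbb R^d$ are identified with their values on $U$. For $A\subset U$, write $P_Az=|A|^{-1}\sum_{i\in A}z_i$ and $\|z\|_A^2=P_Az^2$.

A network with $H$ hidden units has the form

$$f(x)=v_0+\sum_{h=1}^Hv_h\psi(w_{0h}+x^{\mathrm T}w_h). \tag{3}$$

Let $G(H,\Delta)$ be the set of such networks with $\sum_{h\ge1}|v_h|\le\Delta$. The sieve $O(H,\Delta)$ of [1] is the subset on which

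$$\sum_{h=0}^H|v_h|\le\Delta,\qquad \sum_{h=1}^H\sum_{k=0}^d|w_{kh}|\le H\Delta. \tag{4}$$

Given a fitted network $\hat m$, the estimator is

$$\hat T_{NN}=\sum_{i\in s}y_i+\sum_{i\in r}\hat m(x_i).$$

Its error satisfies

$$\frac{\hat T_{NN}-T}{N}=(P_U-P_s)(\hat m-y)+\Big(1-\frac nN\Big)P_s(\hat m-y). \tag{5}$$

### Regularity Notes on the Estimator

1) A *least squares solution* is any minimiser of $\|y-f\|_s^2$ over $O(H,\Delta)$. This is the fit used in [1]. It need not be unique, and all selections are taken to be measurable.

2) A network is *output-optimal* if, given its input weights, $v_0,\dots,v_H$ minimise $\|y-f\|_s^2$ subject to $\sum_{h\ge0}|v_h|\le\Delta$. Every least squares solution is output-optimal. The definition also allows input weights produced by any training algorithm.

3) The population, $d\ge2$, $H\ge1$ and $\Delta\ge1$ may all change with $n$.

## 3. Theoretical Properties of the Estimator

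### 3.1. Assumptions

**(A1)** The sample is drawn by simple random sampling without replacement, independently of $y$, and $n/N$ has a limit in $(0,1)$. The vectors $x_i$ are fixed and arbitrary.

**(A2)** The activation $\psi:\mathbb R\to[0,1]$ is continuous and nondecreasing.

**(A3)** The survey values are fixed or random, and $P_Uy^2=O_p(1)$.

The setting of [1] is covered by conditioning on the auxiliary vectors. The positive constants $c,C$ may change from line to line. They do not depend on $n,H,\Delta$ or the $x_i$, and they depend on $d$ only where $d$ is said to be fixed.

We use four published facts.

**(F1)** A family of subsets of a $k$-element set, with VC dimension at most $V$ and pairwise symmetric differences larger than $\epsilon k$, has at most $e(V+1)(2e/\epsilon)^V$ members, for $0<\epsilon\le1$ [15].

**(F2)** A centred Gaussian vector satisfies $\Pr(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t_j)$ [16].

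**(F3)** The Hoeffding and Bernstein inequalities hold for sampling without replacement [17].

**(F4)** If $s'$ is obtained by exchanging a uniform element of $s$ with a uniform element of $r$, then $\operatorname{Var}F(s)\le\frac{n(N-n)}{2N}E\{F(s)-F(s')\}^2$ for every function $F$. This is the spectral gap of the Bernoulli–Laplace chain [18].

We also need an elementary covering bound. For $0<\epsilon<1$, the vector $(\lfloor\psi(w_0+x_i^{\mathrm T}w)/\epsilon\rfloor)_{i\in U}$ is determined by the signs of at most $N/\epsilon$ affine functions of $(w_0,w)$. Hence any set of hidden units contains an $\epsilon$-net, in the maximum norm on $U$, of size at most

$$(3N/\epsilon)^{d+1}. \tag{6}$$

Put $\beta=2d/(d+1)\in[4/3,2)$. A family $\mathcal A$ of subsets of $U$ *separates* the levels $a$ and $a+\delta$ if every $f\in G(H,\Delta)$ has some $A\in\mathcal A$ with

$$\{f\ge a+\delta\}\subset A\subset\{f>a\}.$$

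The following lemma combines two known arguments. Step 1 is Matoušek's discrepancy argument [13], in the Gaussian form of [19], with the dependence on $d$ tracked. Step 3 is the disambiguation argument of Alon, Hanneke, Holzman and Moran [20].

**Lemma 3.1.** *Let $0<\delta\le\Delta$ and $\nu=(C_0\Delta\sqrt d/\delta)^\beta$, where $C_0\ge1$ is a suitable absolute constant. The smallest family separating $a$ and $a+\delta$ satisfies*

$$\log|\mathcal A|\le2\nu\log^2(eN/\nu)\quad\text{if }\nu\le N, \tag{7}$$

$$\log|\mathcal A|\le CHd\log(2NH\Delta/\delta). \tag{8}$$

*Proof. Step 1.* We show that for any $k$ points there is $u\in\mathbb R^k$ such that

$$\|u\|_1\ge ck,\qquad\Big|\sum_{i\in A}u_i\Big|\le D:=C\sqrt d\,k^{1-1/\beta} \tag{9}$$

for every set $A$ cut out by a half-space.

Each such set is cut out by a half-space whose normal has first coordinate $1$ or $-1$. Each of these two families has VC dimension at most $d$ [21]. Let $\mathcal N_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal collection of the sets with pairwise symmetric differences larger than $k2^{-j}$. Stop when $2^j>k$, at which point all the sets are included. By (F1),

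$$|\mathcal N_j|\le(C'2^j)^d=k2^{(j-j_0)d},$$

where the real number $j_0$ is defined by $C'2^{j_0}=k^{1/d}$.

Link each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j-1}$. The difference $b$ of their indicators has $\|b\|_2^2\le k2^{1-j}$. Let $u$ be standard Gaussian, and require $|u^{\mathrm T}b|\le\lambda_j\sqrt{k2^{1-j}}$ for every link, where

$$\lambda_j=2^{j-j_0}\quad(j<j_0),\qquad\lambda_j=2\sqrt{d(1+j-j_0)}\quad(j\ge j_0).$$

For a standard normal $Z$, the quantity $-\log\Pr(|Z|\le\lambda)$ is at most $C/\lambda$ if $\lambda\le1$, and at most $Ce^{-\lambda^2/2}$ if $\lambda\ge1$. By (F2) and two geometric series, using $d\ge2$, all the requirements hold with probability at least $e^{-Ck}$.

The volume of the $\ell_1$ ball gives $\Pr(\|u\|_1<ck)\le(2ec)^k$, which is smaller when $c$ is small. So some $u$ with $\|u\|_1\ge ck$ meets all the requirements. Summing along a chain of links bounds each half-space sum by $\sum_j\lambda_j\sqrt{k2^{1-j}}\le C\sqrt{dk2^{-j_0}}$. This proves (9).

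*Step 2.* Let $f$ give a unit the label 1 if $f\ge a+\delta$, the label 0 if $f\le a$, and no label otherwise. Suppose that $k$ units are shattered, meaning that all $2^k$ complete labellings occur.

Take $u$ from (9) and subtract its mean to obtain $u'$. Then $\|u'\|_1\ge ck-D$, and the half-space sums of $u'$ are at most $2D$ in absolute value. Every hidden unit is an average of half-space indicators, because $\psi=\int_0^11\{\psi>t\}\,dt$. Thus $|\sum_iu_i'f(x_i)|\le2\Delta D$ for all $f\in G(H,\Delta)$.

Choose $f$ with label 1 where $u_i'>0$ and label 0 elsewhere, and choose $f'$ with the opposite labels. Then

$$\delta(ck-D)\le\sum_iu_i'(f-f')(x_i)\le4\Delta D.$$

Since $\delta\le\Delta$, this gives $k\le\nu$.

*Step 3.* For a set $\mathcal C$ of networks, let $S(\mathcal C)$ count the subsets of $U$ that it shatters. Let $\mathcal C_{i,l}$ consist of the members that give unit $i$ the label $l$. Then

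$$S(\mathcal C_{i,0})+S(\mathcal C_{i,1})\le S(\mathcal C).$$

Indeed, a set shattered by either subclass omits $i$, and a set shattered by both is still shattered by $\mathcal C$ after $i$ is added.

Fix $f$, start with $\mathcal C=G(H,\Delta)$, and visit the units in order. At unit $i$, guess the label $l$ that maximises $S(\mathcal C_{i,l})$, using a fixed rule for ties. If $f$ gives the label $1-l$, record a mistake, output $1-l$, and replace $\mathcal C$ by $\mathcal C_{i,1-l}$. Otherwise output $l$ and leave $\mathcal C$ unchanged.

The output agrees with every label of $f$, and it is determined by the positions of the mistakes. Each mistake at least halves $S(\mathcal C)$. This count starts at no more than $(eN/\nu)^\nu$, and it stays positive because $f\in\mathcal C$. So there are at most $\mu=\nu\log_2(eN/\nu)$ mistakes, and at most $\sum_{j\le\mu}\binom Nj\le(eN/\nu)^\mu$ outputs. This proves (7).

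*Step 4.* If $|v_0-a|>2\Delta$, one of $\emptyset$ and $U$ serves as $A$. Otherwise, round $v_0$ within $\delta/8$, each other $v_h$ within $\delta/(8H)$, and each hidden unit within $\delta/(8\Delta)$ using (6). The resulting function $\tilde f$ is within $3\delta/8$ of $f$, so $A=\{\tilde f>a+\delta/2\}$ serves. Counting the roundings gives (8). ∎

The next theorem compares sample and population means directly. Its denominator allows for networks that are not uniformly bounded.

**Theorem 3.2.** *Assume (A1), (A2) and at least one of the conditions*

$$\kappa:=\Delta\sqrt d\;n^{-(d+1)/(2d)}\to0, \tag{10}$$

$$\Delta\,d\,H^{(d-1)/(2d)}\log^2n=o(n). \tag{11}$$

*Then, uniformly over the auxiliary vectors,*

$$\sup_{f\in G(H,\Delta)}\frac{|P_sf-P_Uf|}{1+P_s|f|}\to0\quad\text{in probability}.$$

*Proof.* The oscillation of $f$ is at most $\Delta$. If $f$ has constant sign on $U$, shift it towards zero until it vanishes at some unit. This leaves the numerator unchanged and lowers the denominator. We may therefore assume $|f|\le\Delta$ on $U$. By symmetry it suffices to treat the positive part $f_+$.

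Fix $b\in(0,1/4)$. Put $a_j=(1+b)^j-1$ and $\delta_j=a_{j+1}-a_j=b(1+b)^j$, for those $j\ge0$ with $a_j\le\Delta$. Then $b\le\delta_j\le\Delta$. There are $O(\log n)$ levels, since either condition gives $\Delta\le n$ eventually.

Let $\mathcal A_j$ and $\nu_j$ be given by Lemma 3.1 for the levels $a_j,a_{j+1}$. Choose $A_j\in\mathcal A_j$ for $f$, and put $\tilde f=\sum_j\delta_j1_{A_j}$. Then

$$|\tilde f-f_+|\le b(1+f_+). \tag{12}$$

We claim that there are numbers $E_j\ge\max(\log|\mathcal A_j|,\log N)$ with

$$\sum_j\delta_jE_j=o(n). \tag{13}$$

Under (10), $\nu_j/n=(C_0\kappa/\delta_j)^\beta\to0$ uniformly in $j$. Take $E_j=2\nu_j\log^2(eN/\nu_j)$. Since $z\log^2(e/z)\le Cz^{7/8}$ on $(0,1]$ and $\beta\ge4/3$,

$$\sum_j\delta_jE_j\le CN\kappa^{7/6}\sum_j\delta_j^{-1/6}=o(n).$$

Under (11), take $E_j=C\min(\nu_j,Hd)\log^2N$. This is valid for large $n$ by (7), (8) and the trivial bound $\log|\mathcal A_j|\le N$. With $\delta_*=C_0\Delta\sqrt d\,(Hd)^{-1/\beta}$,

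$$\sum_j\delta_j\min(\nu_j,Hd)=\delta_*Hd\sum_j\min\{(\delta_j/\delta_*)^{1-\beta},\,\delta_j/\delta_*\}\le C_b\,\Delta\,d\,H^{(d-1)/(2d)}.$$

Thus (13) holds in both cases.

By (F3), a fixed set $A$ satisfies $|(P_s-P_U)1_A|\le bP_U1_A+t/(bn)$ with probability at least $1-2e^{-t}$. Apply this with $t=2E_j$ to every member of every $\mathcal A_j$. Outside an event of probability $O(N^{-1}\log n)$, (13) gives

$$|(P_s-P_U)\tilde f|\le bP_U\tilde f+o(1)$$

for all $f$ at once. In particular $P_U\tilde f\le2P_s\tilde f+o(1)$. Together with (12), this yields

$$|(P_s-P_U)f_+|\le Cb(1+P_s|f|)+o(1),$$

where $C$ does not depend on $b$. Since $b$ is arbitrary, the theorem follows. ∎

### 3.2. Asymptotic Consistency

**Theorem 3.3.** *Assume (A1)–(A3), $\Delta\to\infty$, and either (10) or (11). Then every output-optimal network, and in particular every least squares solution, gives*

$$\frac1N|\hat T_{NN}-T|\to0\quad\text{in probability}.$$

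*Proof.* Comparison with zero output weights gives $\|y-\hat m\|_s\le\|y\|_s$. Hence $\|\hat m\|_s\le2\|y\|_s=O_p(1)$, and Theorem 3.2 gives $(P_U-P_s)\hat m=o_p(1)$. Chebyshev's inequality gives $(P_U-P_s)y=o_p(1)$.

For $0\le t\le1$, the networks $(1-t)\hat m\pm t\Delta$ have the same input weights as $\hat m$ and satisfy the output constraint. Differentiating their losses at $t=0$ gives $P_s\{(y-\hat m)(\pm\Delta-\hat m)\}\le0$. Therefore

$$|P_s(y-\hat m)|\le2\|y\|_s^2/\Delta=o_p(1).$$

The result follows from (5). ∎

For fixed $d$, the first condition in (2) already implies (10). So Theorem 3.3 contains the main theorem of [1]; the case $d=1$ is obtained by adding a zero coordinate.

The converse rests on an interpolation lemma. Its proof averages over hyperplanes, as in the discrepancy lower bound of Alexander [12].

**Lemma 3.4.** *Let $\psi$ be logistic, and let $z_1,\dots,z_k$ be distinct points of $\{0,\dots,q-1\}^d$, where $q\ge2$. There are absolute constants $c_1,C_1$ such that the convex hull of the vectors*

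$$\big(\psi(w_0+z_i^{\mathrm T}w)-\tfrac12\big)_{i\le k},\qquad\|w\|_\infty\le1,\quad|w_0|\le C_1dq,$$

*contains $[-\gamma,\gamma]^k$, where $\gamma=c_1/(d\sqrt{qk})$.*

*Proof.* The convex hull is compact and symmetric. Let $D(u)$ be its support function. It suffices to prove $D(u)\ge\gamma\|u\|_1$.

First suppose $\sum_iu_i=0$, and put $F_w(t)=\sum_iu_i\psi(t+z_i^{\mathrm T}w)$. The logistic density has characteristic function $\pi\omega/\sinh(\pi\omega)$, so

$$|\hat F_w(\omega)|=\frac{\pi}{|\sinh(\pi\omega)|}\Big|\sum_ju_je^{\mathrm i\omega z_j^{\mathrm T}w}\Big|.$$

Let $w$ be uniform on $[-1,1]^d$. For $\pi\le\omega\le\pi(1+1/d)$, Parseval's identity on $[-\pi,\pi]^d$ gives

$$E\Big|\sum_ju_je^{\mathrm i\omega z_j^{\mathrm T}w}\Big|^2\ge(\pi/\omega)^d\|u\|_2^2\ge\|u\|_2^2/e.$$

By Plancherel's theorem, $E\int F_w^2\ge c\|u\|_2^2/d$.

For $|t|\ge dq$ we have $|F_w(t)|\le\|u\|_1e^{dq-|t|}$, and $\|u\|_1^2\le e^{dq}\|u\|_2^2$. So for large $C_1$, the region $|t|>C_1dq$ contributes at most half of the lower bound. It follows that $2C_1dq\,D(u)^2\ge c\|u\|_2^2/(2d)$, and hence $D(u)\ge c\|u\|_1/(d\sqrt{qk})$.

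For general $u$, the choice $w=0$, $w_0=1$ gives $|\sum_iu_i|\le5D(u)$. Its centred version $u'$ therefore has $D(u')\le4D(u)$ and $\|u\|_1\le\|u'\|_1+5D(u)$. Decreasing the constant completes the proof. ∎

**Theorem 3.5.** *Let $\psi$ be logistic and let the sampling be as in (A1). Suppose that either*

*(i) $d$ is fixed and $\Delta\min(H,n)^{(d-1)/(2d)}$ is not $o(n)$; or*

*(ii) $d\le n$, $H\ge N$, and $\kappa$ is not $o\{\min(d,\log n)^{3/2}\}$.*

*Then there are populations with $|y_i|\le1$, and least squares solutions, for which $(\hat T_{NN}-T)/N$ does not tend to zero in probability.*

*Proof.* Pass to a subsequence on which the relevant ratio is bounded below. Let $k=\min(H,N-1)$. We place units $1,\dots,k$ at distinct points and all other units at one further point.

Suppose that, on these points, $[-\gamma,\gamma]^{k+1}$ lies in the convex hull of centred hidden units whose input weights each have total size at most $\Delta$. Modulo constants, the space of values has dimension $k$. Carathéodory's reduction therefore represents each point of the cube by at most $k$ hidden units, with $\sum_{h\ge1}|v_h|\le1$ and hence $|v_0|\le2$. After scaling, $O(H,\Delta)$ realises every vector in $[-\theta,\theta]^{k+1}$, where $\theta=\gamma\Delta/3$.

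Give the first $k$ units any responses with $|y_i|\le\min(1,\theta/2)$, and give the others response zero. Some network in $O(H,\Delta)$ equals $y_i+\theta/2$ at the unsampled units $i\le k$, and equals $y_i$ elsewhere. Its sample loss is zero, so it is a least squares solution.

Its error is $\hat T_{NN}-T=\theta Q/2$, where $Q$ counts the unsampled units among the first $k$. Since $Q\le k$ and $EQ=k(1-n/N)$, we have $\Pr(Q\ge ck)\ge c$. It remains to choose the points so that $\theta k\ge cN$.

In case (i), use Lemma 3.4 with $q=\lceil(k+1)^{1/d}\rceil$. This gives

$$\theta k\ge c\Delta k^{(d-1)/(2d)}\ge cN.$$

The input weights of each hidden unit have total size $O(n^{1/d})$. This is eventually below $\Delta$, because $\Delta\ge cn^{(d+1)/(2d)}$.

In case (ii), $k=N-1$. Put $l=\lceil\log_2N\rceil$. If $d\le l$, the same grid gives $\theta\ge c\kappa/d^{3/2}\ge c$. The input weights are admissible because $dq\le Cdn^{1/d}$ and $\Delta\ge cdn^{(d+1)/(2d)}$.

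If $d>l$, split the units into $B=\lfloor d/(l+1)\rfloor$ groups of size at most $2N/B$. Give each group its own $l+1$ coordinates. In those coordinates its members have distinct values $\Lambda(1,z)$ with $z\in\{0,1\}^l$, and their other coordinates are zero. A single hidden unit can then use a different affine function on each group. Its input weights are admissible when $\Lambda$ is large.

Apply Lemma 3.4 to each group, and take the product of the resulting mixing distributions. This gives $\gamma\ge c/(l\sqrt{N/B})$, and so

$$\theta\ge c\,\Delta\sqrt{d/n}\;l^{-3/2}. \tag{14}$$

The right side is at least $c\kappa l^{-3/2}$, which is bounded below. ∎

In particular, let $\psi$ be logistic, $d\ge2$ be fixed, $H\ge cn$ and $\Delta\to\infty$. **Every least squares solution is consistent, for every sequence of populations satisfying (A3), if and only if $\Delta=o(n^{(d+1)/(2d)})$.** At smaller widths, the sufficient and necessary conditions differ by at most a factor $\log^2n$. Theorem 3.5 does not exclude consistency under a special rule for choosing among minimisers.

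### 3.3. Asymptotic Normality and Variance

For efficiency we use a superpopulation model and leave the intercept unconstrained.

**(A4)** We have $y_i=m(x_i)+\varepsilon_i$, where the errors are independent with mean zero. For a fixed $K$, $|m(x_i)|\le K$, $E\varepsilon_i^4\le K$ and $\sigma_i^2:=E\varepsilon_i^2\ge1/K$.

Let $W\subset\mathbb R^{d+1}$ be any nonempty, nonrandom set of allowed input weights, for example the whole space. Let $G_W$ consist of the networks of any width with input weights in $W$ and $\sum_{h\ge1}|v_h|\le\Delta$. Put $a=\inf_{f\in G_W}\|f-m\|_U$.

**(A5)** The fit $\hat m\in G_W$ satisfies $P_s(y-\hat m)=0$ and $\|y-\hat m\|_s^2\le\inf_{f\in G_W}\|y-f\|_s^2+\zeta$, for a nonrandom $\zeta\ge0$.

Least squares over the members of $G_W$ with at most $H$ units satisfies (A5) with $\zeta=\Delta^2/H$. This is Maurey's argument, as used in [22]: sampling $H$ units with probabilities proportional to $|v_h|$ gives an unbiased approximation with pointwise variance at most $\Delta^2/H$.

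Define

$$T^*=\sum_{i\in U}m(x_i)+\frac Nn\sum_{i\in s}\varepsilon_i,\qquad\mathcal V=\Big(\frac Nn-1\Big)\sum_{i\in U}\sigma_i^2,\qquad\hat{\mathcal V}=N\Big(\frac Nn-1\Big)\|y-\hat m\|_s^2.$$

Here $T^*$ is the difference estimator that knows $m$, and $\mathcal V$ is the Godambe–Joshi bound [23].

**Theorem 3.6.** *Assume (A1), (A2), (A4) and (A5). Put $L=d\log N$, and suppose that*

$$\Delta^{18}L^{11}=o(n),\qquad a\Delta^2L\to0,\qquad\zeta\Delta\sqrt{nL}\to0. \tag{15}$$

*Then $E|\hat T_{NN}-T^*|=o(\sqrt n)$, $\hat{\mathcal V}/\mathcal V\to1$ in probability, and*

$$(\hat T_{NN}-T)/\sqrt{\hat{\mathcal V}}\to N(0,1)\quad\text{in distribution}.$$

For least squares with $H\ge n^{2/3}$ units, the last condition in (15) follows from the first.

The proof uses two standard devices: entropic smoothing of a maximum, and leave-one-out expansion as in [24]. We apply them to an auxiliary problem in which the bias appears as the slope of the optimal value. The fit $\hat m$ itself need not be stable.

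*Proof.* Put

$$\rho=\Delta\sqrt{L/n},\qquad\eta=\max\{(L\rho)^{1/8},\,a^{1/2},\,(\zeta/\rho)^{1/2}\},\qquad\tau=\eta^2\Delta^2/\rho.$$

Condition (15) says exactly that $\sqrt n\,\rho\eta=\Delta\sqrt L\,\eta\to0$. We shall use $n^{-1/2}\le\rho\le\eta^8$, $\Delta\eta\to0$ and $\tau L=n\rho\eta^2$. Constants may depend on $K$, and $n$ is large. The main task is to prove

$$E|(P_s-P_U)(\hat m-m)|\le C\rho\eta. \tag{16}$$

*Step 1: an auxiliary problem.* Let $\phi_1,\dots,\phi_M$ list an $N^{-2}$-net of the allowed hidden units, together with their negatives. By (6), $\log M\le CL$. Let $F\subset G_W$ consist of the functions $v+\Delta\sum_jp_j\phi_j$, where $v\in\mathbb R$ and $p$ is a probability vector.

Every member of $G_W$ is uniformly within $1/N$ of a member of $F$. Thus some nonrandom $f^*\in F$ has $\|f^*-m\|_U\le C\eta^2$. Also, some $\tilde m\in F$ is within $1/N$ of $\hat m$ and minimises the sample loss over $F$ up to an error $\tilde\zeta$, where $E\tilde\zeta\le\zeta+C/N\le C\rho\eta^2$.

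Write $g=v+\Delta\sum_jp_j\phi_j-m$, and let $R(p)=\sum_jp_j\log(Mp_j)\in[0,\log M]$. For $|t|\le\eta$, define

$$V(t)=\max_{v,p}\Big\{\sum_{i\in s}\ell_i(g_i)-ntP_Ug-\tau R(p)\Big\},\qquad\ell_i(z)=(\varepsilon_i+t)z-\frac{z^2}2. \tag{17}$$

The objective is strictly concave. Its maximiser has all $p_j>0$ and depends smoothly on $t$. From now on $g$ denotes this maximiser, so that $V'(t)=n(P_s-P_U)g$.

Insert $\tilde m-m$ into (17) at $t=\pm\eta$. Its near-optimality gives

$$\pm n\eta(P_s-P_U)(\tilde m-m)\le V(\pm\eta)-V(0)+n\tilde\zeta/2+\tau\log M.$$

Since $\Delta/\sqrt n\le\rho$, (16) will follow once we show, uniformly in $|t|\le\eta$, that

$$|E(P_s-P_U)g|\le C\rho\eta,\qquad\operatorname{Var}V(t)\le Cn\Delta^2\eta^4. \tag{18}$$

*Step 2: moment bounds.* Let

$$Z=|P_s\varepsilon|+\max_j|P_s(\varepsilon\phi_j)|+\max_j|(P_s-P_U)\phi_j|.$$

Symmetrisation, the sub-Gaussian maximal inequality and (F3) give $EZ^2\le CL/n$.

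Put $g^*=f^*-m$, so that $\|g^*\|_s\le C\eta^2$ by (A1). The first-order condition for $v$ is $P_sg=P_s\varepsilon$. Hence the intercepts of $g$ and $g^*$ differ by at most $Z+C\Delta$, and

$$|P_s\{\varepsilon(g-g^*)\}|+|(P_s-P_U)(g-g^*)|\le C\Delta Z+Z^2.$$

The right side has expectation at most $C\rho$, and $EP_s(\varepsilon g^*)=0$. Comparing the objective (17) at $g$ and at $g^*$ now yields

$$EP_s(\varepsilon g)\le C\rho,\qquad E\|g\|_s^2\le C\eta^4. \tag{19}$$

*Step 3: the effect of one observation.* Let $I$ be uniform on $s$, and put $s_0=s\setminus\{I\}$. In (17), replace $\ell_I(g_I)$ by $zg_I$, where $z\in\mathbb R$. Denote the maximiser by $g^{[z]}$, with weights $p(z)$. Define

$$g^-=g^{[0]},\qquad\varphi(z)=g_I^{[z]}-g_I^-,\qquad h(z)=\varphi'(z).$$

These objects do not involve $\varepsilon_I$. Moreover, $g^-$ depends only on $s_0$ and its errors.

Let dots denote derivatives in $z$. Let $\mathbf Q$ be the negative Hessian of the objective, restricted to directions that preserve $\sum_jp_j$. Let $\mathbf b$ be the gradient of the affine map $(v,p)\mapsto g_I$. Differentiating the first-order conditions gives $(\dot v,\dot p)=\mathbf Q^{-1}\mathbf b$ and $h=\mathbf b^{\mathrm T}\mathbf Q^{-1}\mathbf b$. Consequently,

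$$h=\dot g_I=\sum_{i\in s_0}\dot g_i^2+\tau\sum_j\frac{\dot p_j^2}{p_j},\qquad\dot h=\tau\sum_j\frac{\dot p_j^3}{p_j^2}. \tag{20}$$

By Cauchy–Schwarz, $\|\dot p\|_1\le\sqrt{h/\tau}$. Also $|\dot g_I-\dot g_i|\le2\Delta\|\dot p\|_1$. Averaging over $i\in s_0$ gives $h\le2\Delta\sqrt{h/\tau}+\sqrt{h/(n-1)}$. Therefore

$$0\le h\le h_*:=C\rho/\eta^2\le C\eta^6. \tag{21}$$

The differentiated first-order condition for $p_j$ reads

$$\tau\frac{\dot p_j}{p_j}=\Delta\Big(B_j-\sum_kp_kB_k\Big),\qquad B_j=\phi_j(x_I)-\sum_{i\in s_0}\dot g_i\phi_j(x_i).$$

By (20), $|B_j|\le1+\sqrt{nh_*}$. Hence

$$\max_j\Big|\frac{\dot p_j}{p_j}\Big|\le\frac{C\Delta\sqrt{nh_*}}\tau\le\frac{C\sqrt{L\rho}}{\eta^3}\le C\eta,\qquad\text{and so}\qquad|\dot h|\le C\eta h. \tag{22}$$

Write $h_0=h(0)$. For $|z|\le1/\eta$, (22) gives $h(z)\ge ch_0$ and $|h(z)-h_0|\le C\eta h_0|z|$. For $|z|>1/\eta$, (21) gives $|\varphi(z)-h_0z|\le h_*|z|\le h_*\eta^3z^4$. Thus, for all $z$,

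$$|\varphi(z)-h_0z|\le C\eta h_0z^2+C\rho\eta z^4. \tag{23}$$

By concavity, $g=g^{[\hat z]}$ with $\hat z=\varepsilon_I+t-g_I$. Put $\xi=t-g_I^-$ and $u=\varepsilon_I+\xi$. Then

$$\hat z+\varphi(\hat z)=u,\qquad|\hat z|\le|u|. \tag{24}$$

Since $|g_I-g_I^-|\le h_*|\hat z|$, (19) gives $E(g_I^-)^2\le C\eta^4$. The intercept equation gives $P_{s_0}g^-=P_{s_0}\varepsilon-t/(n-1)$, whose fourth moment is at most $C/n^2$. In addition, $|g_I^--P_{s_0}g^-|\le C\Delta$. Combining these bounds,

$$E(g_I^-)^2\le C\eta^4,\qquad E(g_I^-)^4\le C\Delta^2\eta^4,\qquad Eu^4\le C. \tag{25}$$

*Step 4: the average leverage.* This step uses the lower bound on the variances. Condition on $s_0$, $I$ and the errors in $s_0$. By (24), $\chi(\varepsilon_I):=\varphi(\hat z)$ is nondecreasing in $\varepsilon_I$, with derivative $h(\hat z)/\{1+h(\hat z)\}$. This derivative is at least $ch_0$ when both $|\xi|$ and $|\varepsilon_I|$ are at most $1/(2\eta)$.

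On the event $|\xi|\le1/(2\eta)$, we therefore have, conditionally,

$$E(\varepsilon_Ig_I)=E[\varepsilon_I\{\chi(\varepsilon_I)-\chi(0)\}]\ge ch_0(K^{-1}-4K\eta^2)\ge ch_0.$$

Off that event the conditional expectation is still nonnegative, and this occurs with probability at most $C\eta^2$. By (19) and (21),

$$Eh_0\le C\rho+Ch_*\eta^2\le C\rho. \tag{26}$$

*Step 5: the mean in (18).* From (23), (24) and $|u-\hat z|\le h_*|u|$,

$$|\varphi(\hat z)-h_0u|\le C\eta h_0(1+u^2)+C\rho\eta u^4.$$

We have $E\{h_0(1+u^2)\}\le CEh_0+Ch_*E(g_I^-)^2\le C\rho$. So the right side has expectation at most $C\rho\eta$. Since $E(h_0\varepsilon_I)=0$,

$$|E(h_0u)|\le\eta Eh_0+(h_*Eh_0)^{1/2}\{E(g_I^-)^2\}^{1/2}\le C\rho\eta.$$

It follows that $|E\varphi(\hat z)|\le C\rho\eta$.

Given $s_0$ and its errors, $I$ is uniform on $U\setminus s_0$. Hence $Eg_I^-=EP_rg^-$, and

$$E(P_s-P_r)g=E\varphi(\hat z)-EP_r(g-g^-). \tag{27}$$

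The intercept equations give $\sum_{i\in s_0}(g_i-g_i^-)=\hat z$, so $P_s(g-g^-)=u/n$. Next, $P_s-P_U=(1-n/N)(P_s-P_r)$, and therefore

$$|(P_s-P_r)(g-g^-)|\le C\Delta\|p(\hat z)-p(0)\|_1Z\le Ch_*|u|Z.$$

Thus $E|P_r(g-g^-)|\le C/n+Ch_*\rho\le C\rho\eta$. With (27), this proves the first bound in (18).

*Step 6: the variance in (18).* Let $V^-$ be the maximum in (17) with $\ell_I$ omitted. Optimality and concavity give

$$\ell_I(g_I^-)\le V(t)-V^-\le\ell_I(g_I)\le\ell_I(g_I^-)+h_*u^2.$$

By (25), $E\{V(t)-V^-\}^2\le C\Delta^2\eta^4$.

Since $s$ and $\varepsilon$ are independent,

$$\operatorname{Var}V(t)\le E\operatorname{Var}\{V(t)\mid s\}+E\operatorname{Var}\{V(t)\mid\varepsilon\}.$$

The Efron–Stein inequality bounds the first term by $nE\{V(t)-V^-\}^2$. Two samples that differ by an exchange share the same $V^-$, so (F4) bounds the second term by twice this amount. This proves (18), and hence (16).

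*Step 7: conclusion.* The sample residuals sum to zero, so $\hat T_{NN}-T^*=N(P_U-P_s)(\hat m-m)$. By (16), its expected absolute value is at most $CN\rho\eta=o(\sqrt n)$.

Given $s$, the quantity

$$T^*-T=(N/n-1)\sum_{i\in s}\varepsilon_i-\sum_{i\in r}\varepsilon_i$$

is a sum of independent variables satisfying Lyapunov's condition. Its conditional variance is $\mathcal V\{1+o_p(1)\}$, and $\mathcal V$ has order $n$. Hence $(\hat T_{NN}-T)/\sqrt{\mathcal V}\to N(0,1)$.

Finally, comparison with $f^*$ gives $\|y-\hat m\|_s^2\le\|\varepsilon\|_s^2+o_p(1)$. In the other direction, (17) gives

$$\|y-\tilde m\|_s^2\ge\|\varepsilon\|_s^2-2\{V(0)+\tau\log M\}/n.$$

At $t=0$, (19) gives $V(0)/n\le\|\varepsilon\|_s\|g\|_s=o_p(1)$. Since $\tilde m$ is within $1/N$ of $\hat m$, we conclude that $\|y-\hat m\|_s^2=P_U\sigma^2+o_p(1)$. Thus $\hat{\mathcal V}/\mathcal V\to1$ in probability. ∎

The lower bound on $\sigma_i^2$ is needed even for the rate. Take the logistic activation, $W=\mathbb R^{d+1}$, $m=0$, $\Delta=1$ and $d=\lfloor n^{1/12}\rfloor$. The construction leading to (14) gives a network that equals zero on $s$ and $\theta$ on $r$, where $\theta=c\sqrt{d/n}\,(\log n)^{-3/2}$. If the errors vanish, this network satisfies (A5) and (15) with $a=\zeta=0$. Nevertheless $(\hat T_{NN}-T)/\sqrt n\to\infty$.

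The same network converges uniformly to $m$, while $\sqrt n(P_U-P_s)(f-m)\to\infty$. So stochastic equicontinuity fails within the range covered by Theorem 3.6.

## 4. Illustrative Results

Table 1 compares the conditions for the logistic activation when $H\asymp n^{a_1}$ and $\Delta\asymp n^{a_2}$, with $a_1,a_2>0$. Where the dimension grows, $d\asymp n^{a_3}$ with $0<a_3<1$. The entries follow from the theorems, and no simulation is involved.

**Table 1.** Growth conditions for the neural network estimator.

| Result | Setting | Sufficient condition | Can fail when |
|---|---|---|---|
| Consistency, [1] | Fixed $d$, superpopulation model | $a_1+4a_2<1$ and $a_1<\alpha a_2$ | Not addressed |
| Consistency, Theorems 3.3 and 3.5 | Fixed $d$, no model | $a_2+\frac{d-1}{2d}\min(a_1,1)<1$ | The left side is at least 1 |
| Consistency, Theorems 3.3 and 3.5 | Growing $d$, no model | $2a_2+a_3<1$ | $2a_2+a_3>1$ and $H\ge N$ |
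| Efficiency, Theorem 3.6 | Growing $d$, (A4), least squares in $G_W$, $a=0$ | $18a_2+11a_3<1$ and $a_1\ge2/3$ | Not determined |

## 5. Conclusion and Recommendations

The neural network estimator of a total is design consistent without a regression model, and well beyond the previously stated growth conditions. In fixed dimension, the boundary for consistency of all least squares solutions is exact for wide networks and for all polynomial choices of $H$ and $\Delta$. With a free intercept and nondegenerate errors, a single fit also gives efficient estimation and valid normal intervals while the dimension grows polynomially.

Three questions remain open. The logarithmic gaps between Theorems 3.3 and 3.5 may be removable. The exponents in (15) are not claimed to be optimal. The proofs also use simple random sampling, and unequal probability designs require further work.
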